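# A SHARP THRESHOLD FOR VARIABLE SELECTION IN PANEL DATA MODELS WITH GAUSSIAN COVARIATES AND GAUSS–MARKOV ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many individuals are needed to find the relevant variables in a linear panel data model when the errors are only known to have conditional mean zero and conditional covariance matrix $\sigma^2\mathbf I$, with $\sigma$ known. The $p$ covariates are independent standard Gaussian. Each of $N$ individuals contributes $T$ observations after removal of the individual effect, and $N,p\to\infty$. The coefficient vector has bounded norm and at most $k$ nonzero entries, each of size at least $b$. We assume that $kb^2\to0$ and that $\log k$ is of smaller order than both $\log p$ and $N+\log T$. Writing $\Delta=b\sqrt T/\sigma=2\sinh h$, the minimax threshold is
$$N^*=\max\left\{\frac{2\log p}{\Delta^2},\ \frac{\log\min(p,T)}{2h\tanh h}\right\}.$$
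Above it an explicit procedure is oracle efficient. Below it every procedure fails with worst case probability tending to one.

The first term is the threshold for independent Gaussian errors. The second is the cost of the weaker assumption, and it stops growing at $p=T$. Hence the cost vanishes if $\log T=o(N)$, even when $\log p$ is much larger than $N$. In contrast, for $p\ge T\to\infty$ the Bridge and Marginal Bridge estimators cannot, in the worst case, select a coefficient of order $o(N^{-1/2})$, however long the panel is.

*Key words:* Panel data, variable selection, Bridge estimators, oracle property, minimax threshold.
*JEL codes:* C1, C23.

## 1. Introduction

Kock (2013) extends the Bridge and Marginal Bridge estimators of Huang et al. (2008) to random and fixed effects panels. He uses two different models for the errors. With fewer covariates than observations he imposes finite fourth moments and the Gauss–Markov conditions: given the covariates, the errors are centered, homoskedastic and uncorrelated. His rates then depend on $N$ and $T$ only through $NT$. With more covariates than observations he also takes the errors to be Gaussian and independent of the covariates, and he regards the step from conditional moments to independence as harmless in practice. What does this stronger assumption buy? If only the Gauss–Markov conditions are available, can periods still replace individuals in variable selection?

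We answer this for independent standard Gaussian covariates, the design of several of Kock's experiments. For pooled estimators such as the Bridge, periods cannot replace individuals: once $p\ge T$, their worst case failure at coefficients of order $o(N^{-1/2})$ persists for arbitrarily large $T$ (Theorem 1). For the best procedure they can, up to a limit. Under the sparsity and weak signal conditions in the abstract, exact selection is possible above $N^*$ and impossible below it (Theorem 3). In particular, if $\log T=o(N)$, the critical coefficient is $\sigma\sqrt{2\log p/(NT)}$, with the Gaussian constant.

The obstruction is slope heterogeneity. The Gauss–Markov conditions allow the errors to hide small, skewed, individual specific slopes on up to about $T$ covariates. The main step of the proof shows that nothing worse can happen. An individual's response has only $T$ coordinates, so it cannot carry appreciable information about many more than $T$ independent covariates. For all remaining covariates a Gaussian tail bound holds, although the errors may have only two moments. This is why the second term of $N^*$ contains $\min(p,T)$, where a union bound would give $p$.

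For independent Gaussian errors, selection thresholds are studied by Fletcher et al. (2009), Scarlett and Cevher (2017) and Ndaoud and Tsybakov (2020). The last paper also treats heavy tails, and we borrow its sample splitting. Gao and Stoev (2020) allow dependent noise with specified marginal tails in a sequence model. In panels, Kock and Tang (2019) and Babii et al. (2023) control the time dimension through martingale or mixing conditions. The Cluster-Lasso of Belloni et al. (2016) allows general covariates and general dependence within individuals. It requires bounded standardized third moments of the individual scores, and it is calibrated by a moderate deviation theorem valid for deviations of order $o(N^{1/6})$. Our design is narrower, but we need only two moments, allow $\log p$ to exceed $N$, and obtain the exact constant. We know of no earlier sharp threshold under the Gauss–Markov conditions.

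The one dimensional ingredients have close precedents. Scores bounded by logarithms of quadratics are due to Catoni (2012). Van Parys and Zwart (2026) optimize them and obtain the exact symmetric error exponent for estimating a mean. Nishiyama (2021) shows that two point laws minimize the relevant divergences given means and variances, and Degenne and Mathieu (2024) use such laws for lower bounds. Our Lemma 1 is an explicit asymmetric version of these results. Mutual information is used to control data dependent selection by Russo and Zou (2016). What is new here is the reduction from $p$ to $\min(p,T)$, its matching converse, and the resulting threshold.

Section 2 describes the model and Section 3 treats the Bridge estimators. Section 4 constructs the selector, Section 5 gives the threshold, and Section 6 concludes. Proofs are in Section 7.

## 2. Setup and assumptions

The observed panel is
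$$\tilde y_{it}=\tilde{\mathbf x}_{it}'\beta+c_i+\tilde\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T+1. \tag{2.1}$$
Let $\mathbf D$ be the $T\times(T+1)$ forward orthogonal deviations matrix of Arellano (2003). Its rows are orthonormal and orthogonal to the constant unit vector $\iota$. Applying it to each individual gives
$$\mathbf Y_i=\mathbf X_i\beta+\epsilon_i,\qquad i=1,\dots,N, \tag{2.2}$$
where $\mathbf X_i$ is $T\times p$ with columns $\mathbf x_{ij}$. The vectors stacked over individuals are $\mathbf y$, $\epsilon$ and $\mathbf x_j$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_j$ for the standard basis vectors, and $p\wedge T=\min(p,T)$. Assume

(A1) $(\mathbf X_i,\epsilon_i)$, $i=1,\dots,N$, are i.i.d.

(A2) $E(\epsilon_i|\mathbf X_i)=0$ and $E(\epsilon_i\epsilon_i'|\mathbf X_i)=\sigma^2\mathbf I_T$.

(A3) The entries of $\mathbf X_i$ are independent $N(0,1)$.

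Assumptions (A1) and (A2) correspond to Kock's (FE1) and (FE3'). Let $\mathcal P$ be the set of all laws satisfying (A1)–(A3).

**2.1. Fixed and random effects.** If the original covariates are independent $N(0,1)$, Kock's fixed effects assumptions imply (A1)–(A3), and so do his random effects assumptions. Our positive results therefore cover both models.

The lower bounds also transfer. Given (2.2), draw independent $\zeta_i\sim N(0,\mathbf I_p)$ and $\gamma_i\sim N(0,\sigma^2)$, and put
$$\tilde{\mathbf X}_i=\mathbf D'\mathbf X_i+\iota\zeta_i',\qquad \tilde\epsilon_i=\mathbf D'\epsilon_i+\iota\gamma_i,\qquad c_i=-\zeta_i'\beta/\sqrt{T+1}.$$
This is a fixed effects panel with $\tilde{\mathbf Y}_i=\mathbf D'\mathbf Y_i+\iota\gamma_i$, so it is no more informative than (2.2). For random effects, add independent Gaussian effects to a model of the form (2.2) with $T+1$ periods. The converse in Theorem 3 then holds with $T+1$ in place of $T$, which gives the same threshold if $T\to\infty$.

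**2.2. The coefficients.** Let $S(\beta)=\{j:\beta_j\ne0\}$ and, for $k\ge1$,
$$\mathcal B=\{\beta:\ |S(\beta)|\le k,\ \ |\beta_j|\ge b\text{ for } j\in S(\beta),\ \ \|\beta\|\le b_1\}.$$
The constants $\sigma$ and $b_1$ are fixed and known. The quantities $T,p,k,b$ may depend on $N$. We use

(B1) $N\to\infty$ and $p\to\infty$.

(B2) $\log k=o(\log p)$ and $\log k=o(N+\log T)$.

(B3) $kb^2\to0$.

Assumption (B1) puts no restriction on $T$. Assumption (B2) holds for fixed $k$. Something like it is needed for a threshold free of $k$, because polynomial sparsity changes the constant even for Gaussian noise (Butucea et al., 2018). Assumption (B3) says that the weakest signals are small relative to the noise. At the Gaussian threshold it reads $k\log p=o(NT)$. Individual coefficients may still be of order one.

For $d=2\sinh h>0$ define
$$K(d)=2h\tanh h,\qquad N^*(d)=\max\left\{\frac{2\log p}{d^2},\ \frac{\log(p\wedge T)}{K(d)}\right\}. \tag{2.3}$$
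The function $N^*$ decreases continuously from $\infty$ to $0$. The ratio $K(d)/d^2=h/\sinh 2h$ is decreasing, and
$$\frac{d^2/2}{1+d^2/4}\le K(d)\le\frac{d^2}2,\qquad \log(1+d^2/4)\le K(d)\le\log(1+d^2). \tag{2.4}$$
The first three inequalities follow from $\tanh h\le h$, $2h\le\sinh2h$ and $\log\cosh h\le h\tanh h$. The last is Jensen's inequality $E(2hB)\le\log Ee^{2hB}$ for $B=\pm1$ with mean $\tanh h$.

## 3. The Bridge and Marginal Bridge estimators

In this section only, the estimators use columns rescaled to $\|\mathbf x_j\|^2=NT$. The Bridge and the Marginal Bridge minimize, respectively,
$$\Big\|\mathbf y-\sum_j\mathbf x_j\beta_j\Big\|^2+\lambda\sum_j|\beta_j|^\gamma\qquad\text{and}\qquad\sum_j\big(\|\mathbf y-\mathbf x_j\beta_j\|^2+\lambda|\beta_j|^\gamma\big).$$

**Theorem 1.** *Let $N\to\infty$, $p\wedge T\to\infty$ and $b^2=o\big((p\wedge T)/(NT)\big)$, and let $\beta=b\mathbf e_p$. There are laws in $\mathcal P$, with finite moments of all orders, under which the following holds with probability tending to one. For no $\lambda\ge0$ and $\gamma>0$ does a Bridge or Marginal Bridge estimate have support $\{p\}$.*

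*If also $N=o(p\wedge T)$ and $b^2=o\big((p\wedge T)/(N^2T)\big)$, the laws can be chosen so that each moment of $\epsilon_{it}$ is bounded uniformly in $N$.*

The theorem covers the Lasso and all data driven choices of $\lambda$. It does not conflict with Kock's results, in which the nonzero coefficients stay away from zero.

The errors behind our lower bounds are built as follows. Let $\mathbf X_{iJ}$ consist of the columns in a set $J$. Let the $\mathbf U_i$ be i.i.d. with mean zero and covariance $v\mathbf I$, and let the $\mathbf g_i$ be i.i.d. $N(0,\mathbf I_T)$, with both sequences independent of each other and of the covariates. With $\mathcal G_i=\{v\|\mathbf X_{iJ}\|^2\le\sigma^2\}$, put
$$\epsilon_i=\begin{cases}\mathbf X_{iJ}\mathbf U_i+(\sigma^2\mathbf I_T-v\mathbf X_{iJ}\mathbf X_{iJ}')^{1/2}\mathbf g_i&\text{on }\mathcal G_i,\\ \sigma\mathbf g_i&\text{otherwise.}\end{cases} \tag{3.1}$$
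Then (A2) holds exactly, although on $\mathcal G_i$ individual $i$ has slopes $\beta_J+\mathbf U_i$.

## 4. A bounded influence selector

The selector has a scale parameter $\tau$ and a fixed tolerance $\delta\in(0,1/20)$. Let $d=d_N$ solve
$$N^*(d)=(1-10\delta)N, \tag{4.1}$$
and write $d=2\sinh h$. Define the individual marginal statistics
$$z_{ij}=\frac{\mathbf x_{ij}'\mathbf Y_i}{\tau\sqrt T}.$$
The Marginal Bridge essentially thresholds $|\sum_iz_{ij}|$. We use two tests instead. Below, $[s]_l^u$ denotes $s$ clipped to $[l,u]$.

The first test uses a bounded score. Put $u_0=2(1-\delta)h$, $u_1=2\delta h$, $\kappa(u)=\sinh(u)/u$, and
$$2a_0=\cosh u_0-\frac{\kappa(u_1)}{\kappa(2h)},\qquad 2a_1=\cosh u_1-\frac{\kappa(u_0)}{\kappa(2h)},$$
$$q_0(s)=\cosh u_0+s\sinh u_0+a_0(s^2-1),\qquad q_1(s)=\cosh u_1-s\sinh u_1+a_1(s^2-1).$$
Both quadratics are positive, as the proof of Lemma 1 shows. Their minimizers are $s_0=-\sinh(u_0)/(2a_0)<0$ and $s_1=\sinh(u_1)/(2a_1)>0$. The score and the test are
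$$\psi(z)=\frac1{1-\delta}\log q_0\left(\left[\frac{z-\sinh h}{\cosh h}\right]_{s_0}^{s_1}\right),$$
$$\mathcal C_j=\Big\{\max_{\pm}\sum_i\psi(\pm z_{ij})\ge(1-3\delta)NK(d)\Big\}. \tag{4.2}$$

The second test is a trimmed version of the Marginal Bridge criterion. With $L=2d/\delta^3$, $\phi(z)=[z]_{-L}^L$ and $w_i=\mathbf 1\{\|\mathbf Y_i\|^2\le\tau^2T\sqrt N\}$, let
$$\mathcal M_j=\Big\{\Big|\sum_iw_i\phi(z_{ij})\Big|\ge(1-3\delta)Nd\Big\}. \tag{4.3}$$

If $p>T$ and $d>\delta$, the set $\hat S(\tau)$ consists of those $j$ for which both $\mathcal C_j$ and $\mathcal M_j$ occur. Otherwise it consists of those $j$ for which $\mathcal C_j$ occurs. Computing it takes $O(NTp)$ operations.

**Theorem 2.** *Assume (B1) and (B2). Uniformly over $P\in\mathcal P$ and over all $\beta$ with $|S(\beta)|\le k$ and $\sigma^2+2\|\beta\|^2\le\tau^2$,*
$$P\Big(\{j:|\beta_j|\ge\tau d_N/\sqrt T\}\subseteq\hat S(\tau)\subseteq S(\beta)\Big)\to1 .$$

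The two tests remove different variables. Test (4.3) removes the irrelevant variables that are nearly independent of the response, however many there are. Test (4.2) removes the remaining ones, of which there are roughly $T$.

Theorem 2 does not use (B3). If $b$ is fixed and $\tau^2=\sigma^2+2b_1^2$, it gives exact selection over $\mathcal B$, for small $\delta$, whenever $\limsup 2\tau^2\log p/(NTb^2)<1$. For this design and bounded $\|\beta\|$, the polynomial growth of $p$ in Theorem 4 of Kock (2013) can thus be replaced by exponential growth in $NT$, without Gaussian errors.

## 5. The threshold

To reach the exact constant, $\tau$ must be brought down to about $\sigma$. We achieve this with a second pass over residuals, in the spirit of the iteration suggested in Section 5.2 of Kock (2013).

1. On the first $N_1=\lceil\delta N\rceil$ individuals compute $\hat S_1=\hat S(\tau_1)$, where $\tau_1^2=\sigma^2+2b_1^2$. Let $\check\beta$ be the least squares estimate on $\hat S_1$ from these individuals, or zero if it is not unique.
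2. On the other $N_2=N-N_1$ individuals compute $\hat S_2=\hat S(\tau_2)$ from the responses $\mathbf Y_i-\mathbf X_i\check\beta$, where $\tau_2^2=(1+\delta)\sigma^2$.
3. Select $\hat S=\hat S_1\cup\hat S_2$.

Each round uses its own sample size in (4.1)–(4.3). Neither $b$ nor $k$ is an input.

**Theorem 3.** *Assume (B1)–(B3) and let $\Delta=b\sqrt T/\sigma$.*

*(i) If $\limsup N^*(\Delta)/N<1$, then for every sufficiently small $\delta$,*
$$\sup_{\beta\in\mathcal B,\,P\in\mathcal P}P\big(\hat S\ne S(\beta)\big)\to0 .$$
*Consequently, with probability tending to one uniformly, least squares on $\hat S$ coincides with the oracle least squares estimator on $S(\beta)$.*

*(ii) If $\liminf N^*(\Delta)/N>1$, then*
$$\inf_{\tilde S}\ \sup_{\beta\in\mathcal B,\,P\in\mathcal P}P\big(\tilde S\ne S(\beta)\big)\to1,$$
*where the infimum is over all selectors. This remains true if the supremum is restricted to one relevant variable and to laws with $E\epsilon_{it}^4\le4\sigma^4$.*

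The last sentence shows that the second term of $N^*$ is not caused by large fourth moments.

The threshold has three phases in $p$. With $\Delta=2\sinh h$ and $r=\sinh(2h)/(2h)>1$,
$$N^*(\Delta)=\frac2{\Delta^2}\times\begin{cases}r\log p,&p\le T,\\ r\log T,&T\le p\le T^r,\\ \log p,&p\ge T^r.\end{cases}$$
In the first phase $r$ times as many individuals are needed as under independent Gaussian errors. In the second, further irrelevant variables cost nothing to first order. In the third, the Gaussian assumption is worth nothing to first order. For $\Delta=1,2,4,10$ the factor $r$ is approximately $1.16$, $1.60$, $3.10$, $11.03$.

**Corollary 1.** *Assume (B1)–(B3) and fix $c>0$. In each of the following cases, the conclusion of Theorem 3(i) holds if $c>1$ and that of Theorem 3(ii) holds if $c<1$.*

*(i) $\log(p\wedge T)=o(N)$ and $b^2=2c\sigma^2\log p/(NT)$.*

*(ii) $N=o(\log(p\wedge T))$, $\log p=O(\log T)$ and $b^2=\sigma^2(p\wedge T)^{c/N}/T$.*

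In case (i) only the product $NT$ matters. In case (ii) the number of individuals appears in an exponent, and the symmetry between $N$ and $T$ is lost. To compare with Theorem 1, take $p=T=N^2$ and $k=1$. The critical coefficient is then $2\sigma N^{-3/2}\sqrt{\log N}$. The Bridge can fail at every $b=o(N^{-1/2})$, and at every $b=o(N^{-1})$ even with uniformly bounded error moments.

## 6. Conclusions

For sparse panels with independent Gaussian covariates and weak signals, we have found the exact cost of replacing independent Gaussian errors by the Gauss–Markov conditions. It can be large for the Bridge estimators. For the best selector it is given by the second term of $N^*$, and it disappears once $N$ is large compared with $\log T$.

We have not treated correlated covariates, polynomial sparsity or unknown $\sigma$. The results are asymptotic, and the constants in the selector were chosen for the proofs rather than for small samples.

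## 7. Appendix

We use two standard facts.

- For an $m\times n$ standard Gaussian matrix with $n\le m$, the largest singular value exceeds $\sqrt m+\sqrt n+u$ with probability at most $e^{-u^2/2}$. The same bound holds for the probability that the smallest is below $\sqrt m-\sqrt n-u$ (Davidson and Szarek, 2001).
- If $V_1,\dots,V_N$ are independent and centered, with variance at most one and $|V_i|\le B$, then Bennett's inequality (Boucheron et al., 2013, Theorem 2.9) and $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$ give
$$P\Big(\sum_iV_i\le-Nu\Big)\le\exp\Big(-\frac{Nu}{2B}\log(1+Bu)\Big). \tag{7.1}$$

Throughout, $C$ denotes constants depending only on $\delta$.

*Proof of Theorem 1.* Let $n=\lfloor(p\wedge T)/4\rfloor$, $J=\{1,\dots,n\}$ and $v=\sigma^2/(4T)$ in (3.1). Then $P(\mathcal G_i^c)\le e^{-T/8}$. Choose $\rho\to\infty$ such that
$$\rho\le N,\qquad\rho=o(n),\qquad\rho NTb^2=o(n).$$
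Let $\mathbf U_i=0$ with probability $1-\rho/N$. Otherwise let $\mathbf U_i=\pm A\mathbf e_l$, with the sign and $l\in J$ uniform and $A^2=Nnv/\rho$. The covariance of $\mathbf U_i$ is $v\mathbf I$.

With probability at least $1-e^{-\rho}$ some $\mathbf U_i$ is nonzero. Let $i^*$ be the first such index and $l$ its nonzero coordinate. Both are independent of the covariates, so $P(\mathcal G_{i^*})\to1$. Before rescaling, $\|\mathbf x_{i^*l}\|^2/T$, $\|\mathbf x_l\|^2/(NT)$ and $\|\mathbf x_p\|^2/(NT)$ tend to one in probability.

Condition on the covariates, $i^*$ and $\mathbf U_{i^*}$. On $\mathcal G_{i^*}$, the variable $\mathbf x_l'\epsilon$ has mean $\pm A\|\mathbf x_{i^*l}\|^2$ and variance at most $\sigma^2\|\mathbf x_l\|^2$. Since $A\sqrt{T/N}=(\sigma/2)\sqrt{n/\rho}$,
$$\frac{|\mathbf x_l'\mathbf y|}{\|\mathbf x_l\|}\ge(1-o_p(1))\frac\sigma2\sqrt{\frac n\rho}-b\|\mathbf x_p\|-O_p(1),\qquad\frac{|\mathbf x_p'\mathbf y|}{\|\mathbf x_p\|}\le b\|\mathbf x_p\|+O_p(1).$$
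Here $n/\rho\to\infty$ and $b\|\mathbf x_p\|=o_p(\sqrt{n/\rho})$. Hence, after rescaling, $|\mathbf x_l'\mathbf y|>|\mathbf x_p'\mathbf y|$ with probability tending to one.

On this event, take any vector supported on $\{p\}$ and move its nonzero entry to position $l$, giving it the sign of $\mathbf x_l'\mathbf y$. This strictly lowers both objective functions, so the vector is not a minimizer.

Under the additional conditions we may take $\rho=N$. Then $A\le\sigma/4$, and the moment bounds follow from (3.1). □

**Lemma 1.** *Let $\Lambda=\delta(1-2\delta)K(d)$. The score $\psi$ is well defined and nondecreasing. If $\operatorname{Var}Z\le1$, then*

*(i) $Ee^{(1-\delta)\psi(Z)}\le e^{-\Lambda}$ when $EZ=0$;*

*(ii) $Ee^{-\delta\psi(Z)}\le e^{-\Lambda}$ when $EZ\ge d$.*

*Moreover, $e^{(1-\delta)\psi}\le C(1+d^2)$ when $d>\delta$.*

*Proof.* Since $\kappa$ is increasing, $0<\cosh u_m-2a_m<1$ for $m=0,1$. Thus $a_m>0$, and the discriminant $(\cosh u_m-2a_m)^2-1$ of $q_m$ is negative. So $q_m>0$.

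Let $F=u_1\log q_0+u_0\log q_1$. We have $q_0(\pm1)=e^{\pm u_0}$ and $q_1(\pm1)=e^{\mp u_1}$, so $F(\pm1)=0$. Also
$$F'(\pm1)=\pm\left(2h-\frac{e^{\mp u_0}\sinh u_1+e^{\pm u_1}\sinh u_0}{\kappa(2h)}\right)=0,$$
because the numerator equals $\sinh(u_0+u_1)=\sinh2h$.

We now count zeros, as in Nishiyama (2021). The function $q_0q_1F'$ is a cubic with positive leading coefficient. Its zeros are $\pm1$ and, by Rolle's theorem, one point between them. Hence $\pm1$ are the global minimizers of $F$, and $F\ge0$. Equivalently,
$$\ell_1:=-\delta^{-1}\log q_1\ \le\ \ell_0:=(1-\delta)^{-1}\log q_0.$$

The function $\ell_0$ decreases up to $s_0$ and then increases. The function $\ell_1$ increases up to $s_1>s_0$ and then decreases. Therefore $s\mapsto\ell_0([s]_{s_0}^{s_1})$ is nondecreasing and lies between $\ell_1$ and $\ell_0$. With $s=(z-\sinh h)/\cosh h$, this says
$$e^{(1-\delta)\psi(z)}\le q_0(s),\qquad e^{-\delta\psi(z)}\le q_1(s).$$

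By monotonicity we may assume $EZ=d$ in (ii). Evaluated at $Z$, the variable $s$ has mean $-\tanh h$ in (i) and $\tanh h$ in (ii), and $Es^2\le1$ in both cases. Both expectations are therefore at most $\cosh((1-2\delta)h)/\cosh h$. Since $\tanh$ is increasing and concave on $[0,\infty)$,
$$\log\frac{\cosh h}{\cosh((1-2\delta)h)}\ge2\delta h\tanh((1-2\delta)h)\ge\Lambda.$$

Finally, $e^{(1-\delta)\psi}\le q_0(s_1)\le(1+s_1+s_1^2/2)\cosh2h$. Here $\cosh2h=1+d^2/2$, and $s_1\le\coth(\delta h)\le C$ when $d>\delta$. □

**Lemma 2.** *Let $\xi_1,\dots,\xi_p$ be independent random vectors. Let $Q$ take at most $M$ values and depend on them in any way. Let $\nu_j$ be the product of the laws of $\xi_j$ and $Q$, and let $f_j$ be the density of the law of $(\xi_j,Q)$ with respect to $\nu_j$. Then for $\alpha>0$,*
$$\sum_{j=1}^p\int(f_j-1-\alpha)_+\,d\nu_j\le\frac{\log M}{\log(1+\alpha)} .$$

*Proof.* The function $x\log x-x+1$ is convex and nonnegative, with slope $\log(1+\alpha)$ at $1+\alpha$. It therefore dominates $\log(1+\alpha)(x-1-\alpha)_+$. Evaluated at $f_j$ and integrated against $\nu_j$, it gives the mutual information $I(\xi_j;Q)$. By independence and the chain rule,
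$$\sum_jI(\xi_j;Q)\le\sum_jI(\xi_j;Q\,|\,\xi_1,\dots,\xi_{j-1})=I(\xi_1,\dots,\xi_p;Q)\le\log M.\qquad\square$$

*Proof of Theorem 2.* Write $K=K(d)$, $t=(1-3\delta)NK$ and $S=S(\beta)$. All bounds below are uniform in $P$ and $\beta$. By (A2) and (A3),
$$Ez_{ij}=\frac{\sqrt T\beta_j}\tau,\qquad\operatorname{Var}z_{ij}=\frac{\sigma^2+\|\beta\|^2+\beta_j^2}{\tau^2}\le1,\qquad E\|\mathbf Y_i\|^2\le\tau^2T.$$
By (4.1),
$$\log p\le(1-10\delta)Nd^2/2,\qquad\log(p\wedge T)\le(1-10\delta)NK. \tag{7.2}$$
If $d\le1$, then (2.4) gives $NK\ge\frac45\log p$. If $d>1$, then $NK\ge\max\{N\log\frac54,\log(p\wedge T)\}$. Hence (B1) and (B2) imply
$$NK\to\infty,\qquad\log k=o(NK). \tag{7.3}$$

Since $P(w_i=0)\le N^{-1/2}$ and $\operatorname{Var}\big(w_i\|\mathbf Y_i\|^2/(\tau^2T)\big)\le\sqrt N$, the inequalities of Markov and Chebyshev show that the event
$$\mathcal D=\Big\{\sum_iw_i\ge(1-\delta)N,\ \ \sum_iw_i\|\mathbf Y_i\|^2\le(1+\delta)\tau^2NT\Big\}$$
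has probability tending to one.

*Step 1: large coefficients are retained.* By symmetry suppose $Ez_{ij}\ge d$. Lemma 1(ii) gives
$$P(\mathcal C_j^c)\le e^{\delta t-N\Lambda}=e^{-\delta^2NK}.$$

For (4.3), which is only used when $d>\delta$, put $\xi_i=z_{ij}-Ez_{ij}$ and $\chi_i=w_i(\phi(d+\xi_i)-d)$. Then
$$w_i\phi(z_{ij})\ge w_id+\chi_i,\qquad|\chi_i|\le\min(|\xi_i|,2L).$$
Also $\chi_i\ge w_i\xi_i-(\xi_i-(L-d))_+$. The Cauchy–Schwarz inequality and $(x-m)_+\le x^2/(4m)$ give, for large $N$,
$$E\chi_i\ge-N^{-1/4}-\frac{\delta^3}{4d}\ge-\delta d.$$
On $\mathcal D\cap\mathcal M_j^c$ we thus have $\sum_i(\chi_i-E\chi_i)\le-N\delta d$. Apply (7.1) with $B=4L$ and $u=\delta d$, and then (2.4):
$$P(\mathcal D\cap\mathcal M_j^c)\le\exp\Big(-\frac{\delta^4N}{16}\log(1+8d^2/\delta^2)\Big)\le e^{-\delta^4NK/16}.$$
By (7.3), a union bound over at most $k$ variables proves the first inclusion.

*Step 2: irrelevant variables when $p\le T$ or $d\le\delta$.* For $j\notin S$, Lemma 1(i) and $N\Lambda\ge\delta t$ give
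$$P(\mathcal C_j)\le2e^{-(1-\delta)t-N\Lambda}\le2e^{-t}.$$
In both cases (7.2) and (2.4) imply $\log p\le(1-9\delta)NK$. So $2pe^{-t}\to0$.

*Step 3: rounding the responses.* From now on $p>T$ and $d>\delta$. Let $R=\sqrt T+2\sqrt{\log(Np)}$ and $\omega=\delta^2/R$. The event $\mathcal D'=\{\max_{i,j}\|\mathbf x_{ij}\|\le R\}$ has probability at least $1-1/(Np)$.

Obtain $Q_i$ by rounding each coordinate of $w_i\mathbf Y_i/\tau$ towards zero to a multiple of $\omega$. It takes at most $M=(1+2\sqrt TN^{1/4}/\omega)^T$ values. Since $\log p\le Nd^2$,
$$\log M\le CT\log\big(NT(1+d^2)\big). \tag{7.4}$$
On $\mathcal D'$ we have $|w_iz_{ij}-\mathbf x_{ij}'Q_i/\sqrt T|\le\omega R\le\delta d$. Since $w_i\phi(z_{ij})=\phi(w_iz_{ij})$ and $\phi$ is 1-Lipschitz, $\mathcal M_j\cap\mathcal D\cap\mathcal D'$ is contained in
$$\mathcal E_j=\Big\{\Big|\sum_i\phi\big(\mathbf x_{ij}'Q_i/\sqrt T\big)\Big|\ge(1-4\delta)Nd,\ \ \sum_i\|Q_i\|^2\le(1+\delta)NT\Big\}.$$
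It remains to show that $\sum_{j\notin S}P(\mathcal E_j\cap\mathcal C_j)\to0$.

*Step 4: reduction from $p$ to $T$.* Let $f_j$ and $\nu_j$ be as in Lemma 2 for the pair $(\mathbf x_{1j},Q_1)$. Introduce independent uniform variables $\vartheta_i$ on $(0,1)$, independent of the data. Call individual $i$ *exceptional for $j$* if
$$\vartheta_if_j(\mathbf x_{ij},Q_i)>1+1/N.$$
This has probability $\pi_j=\int(f_j-1-1/N)_+d\nu_j$, and Lemma 2 gives
$$\sum_j\pi_j\le2N\log M. \tag{7.5}$$
Let $\mathcal X_j$ be the event that some individual is exceptional for $j$. We bound $\mathcal E_j$ off this event and $\mathcal C_j$ on it.

Restricted to the event that $i$ is not exceptional, the law of $(\mathbf x_{ij},Q_i)$ has $\nu_j$-density $\min(f_j,1+1/N)$. Individuals are independent, so
$$P(\mathcal E_j\cap\mathcal X_j^c)\le(1+1/N)^N\nu_j^{\otimes N}(\mathcal E_j).$$
Under $\nu_j^{\otimes N}$, given the $Q_i$, the variables $\mathbf x_{ij}'Q_i/\sqrt T$ are independent $N(0,\|Q_i\|^2/T)$. As $\phi$ is odd and $|\phi(z)|\le|z|$, applying $\phi$ does not increase their moment generating functions. The Chernoff bound gives
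$$\nu_j^{\otimes N}(\mathcal E_j)\le2\exp\Big(-\frac{(1-4\delta)^2Nd^2}{2(1+\delta)}\Big)\le2e^{-(1-9\delta)Nd^2/2}.$$
By (7.2), $\sum_jP(\mathcal E_j\cap\mathcal X_j^c)\le6e^{-\delta Nd^2/2}\to0$.

Now fix $j\notin S$ and an individual $i$. Apply the exponential Markov inequality to (4.2), using the supremum bound of Lemma 1 for individual $i$ and Lemma 1(i) for the others. This yields
$$P(\mathcal C_j,\ i\text{ exceptional for }j)\le C(1+d^2)\,\pi_j\,e^{-(1-\delta)t-(N-1)\Lambda}\le C(1+d^2)^2\pi_je^{-t},$$
where we used $e^\Lambda\le1+d^2$. Sum over $i$ and $j$, and use (7.4), (7.5) and $\log T\le(1-10\delta)NK$:
$$\sum_{j\notin S}P(\mathcal C_j\cap\mathcal X_j)\le CN^2(1+d^2)^2\log\big(NT(1+d^2)\big)\,e^{-7\delta NK}.$$
Since $d>\delta$ and $K\ge\log(1+d^2/4)$, we have $\log(N(1+d^2))=o(NK)$. Also $\log T\le NK$. The factor in front of the exponential is therefore $e^{o(NK)}$, and the sum tends to zero. □

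The next lemma is a standard converse bound; compare Verdú and Han (1994).

**Lemma 3.** *Let $n\to\infty$, and let $P_1,\dots,P_n$ be absolutely continuous with respect to a probability measure $P_0$. Suppose that, uniformly in $j$, $\log(dP_j/dP_0)$ has under $P_j$ mean at most $(1-c)\log n$ and variance $O(\log n)$, where $c>0$ is fixed. Then $n^{-1}\sum_jP_j(\mathcal A_j)\to0$ for any disjoint events $\mathcal A_1,\dots,\mathcal A_n$.*

*Proof.* Split according to whether $dP_j/dP_0$ exceeds $n^{1-c/2}$. Chebyshev's inequality gives $P_j(\mathcal A_j)\le n^{1-c/2}P_0(\mathcal A_j)+O(1/\log n)$. Now average over $j$. □

*Proof of Theorem 3.* (i) Take $\delta<1/20$ such that $N^*(\Delta)\le(1-13\delta)N$ for large $N$. Consider any sequence of $\beta\in\mathcal B$ and $P\in\mathcal P$, and write $S=S(\beta)$. Put
$$\rho=\max\{(kb^2)^{1/2},1/N\},\qquad b'=\sqrt{\rho/k},\qquad\Delta'=b'\sqrt T/\tau_1.$$
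By (B3), $\rho\to0$ and $\Delta'/\Delta\to\infty$.

We claim that $N^*(\Delta')=o(N)$. Its first term is $o(N)$ because $\Delta'/\Delta\to\infty$. For the second term, pass to subsequences and distinguish three cases.

- If $\Delta'\le1$, it is at most $5/4$ times the first term, by (2.4).
- If $\Delta'>1$ and $\log T=o(N)$, it is at most $\log T/K(1)=o(N)$.
- If $N=O(\log T)$, then (B2) gives $\Delta'^2\ge T/(kN\tau_1^2)=T^{1-o(1)}$, so it is $O(1)$.

Hence $d_{N_1}\le\Delta'$ eventually. By Theorem 2, with probability tending to one, $\hat S_1\subseteq S$ and $\|\beta_{S\setminus\hat S_1}\|^2\le kb'^2=\rho$.

Let $\mathbf W$ be the matrix of relevant covariates of the first $N_1$ individuals, $\Pi$ the projection on its column space, and $\epsilon^{(1)}$ their stacked errors. On the event just described,
$$\|\mathbf W(\check\beta-\beta)_S\|\le\|\Pi\epsilon^{(1)}\|+\|\mathbf W\|\sqrt\rho.$$
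By (A1) and (A2), $E\|\Pi\epsilon^{(1)}\|^2\le k\sigma^2$. Since $NTb^2\ge2\sigma^2\log p$, (B3) gives $k=o(NT)$. All singular values of $\mathbf W$ are therefore $(1+o_p(1))\sqrt{N_1T}$, and $\|\check\beta-\beta\|=o_p(1)$.

Condition on the first group. The second round follows (2.2) with coefficient vector $\beta-\check\beta$. With probability tending to one this vector is supported in $S$, agrees with $\beta$ outside $\hat S_1$, and satisfies $\sigma^2+2\|\beta-\check\beta\|^2\le\tau_2^2$. Since $K(d)/d^2$ is decreasing, for large $N$,
$$N^*\big(\Delta/\sqrt{1+\delta}\big)\le(1+\delta)N^*(\Delta)\le(1-12\delta)N\le(1-10\delta)N_2.$$
Thus $\tau_2d_{N_2}/\sqrt T\le b$. Theorem 2 gives $S\setminus\hat S_1\subseteq\hat S_2\subseteq S$ with probability tending to one, which proves (i).

(ii) Let $N^*(\Delta)\ge(1+\eta)N$ with $\eta>0$. Passing to subsequences, we may assume that one of the following cases holds for all $N$.

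*Case 1: $2\log p\ge(1+\eta/2)N\Delta^2$.* Take Gaussian errors independent of the covariates. Let $P_j$ be the law of the data for $\beta=b\mathbf e_j$, and $P_0$ the law for $\beta=0$. Under $P_j$,
$$\log\frac{dP_j}{dP_0}=\frac{b\,\mathbf x_j'\epsilon}{\sigma^2}+\frac{b^2\|\mathbf x_j\|^2}{2\sigma^2}$$
has mean $N\Delta^2/2$ and variance $N\Delta^2(1+b^2/(2\sigma^2))$. Lemma 3 applies with $n=p$ and $\mathcal A_j=\{\tilde S=\{j\}\}$.

*Case 2: Case 1 fails.* Then $\log(p\wedge T)\ge(1+\eta)NK(\Delta)$. Put $\theta^2=(1+\eta/2)/(1+\eta)<1$. The two inequalities give $K(\Delta)<\theta^2\Delta^2/2$, so $\Delta$ is bounded away from zero by (2.4). Consequently $p\wedge T\to\infty$ and $N=O(\log T)$.

In (3.1) take
$$n=\Big\lfloor\frac{p\wedge T}{\log(p\wedge T)}\Big\rfloor,\qquad J=\{1,\dots,n\},\qquad v=\frac{\theta^2\sigma^2}T.$$
Since $n=o(T)$ and $\theta<1$, each $P(\mathcal G_i^c)$ is exponentially small in $T$. Hence $\mathcal G=\bigcap_i\mathcal G_i$ has probability tending to one.

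Define $h$ by $2\sinh h=b/\sqrt v=\Delta/\theta$. Under hypothesis $j\in J$ let $\beta=b\mathbf e_j$. Let $B_{il}$, for $i\le N$ and $l\in J$, be independent signs with mean $\tanh h$ if $l=j$ and $-\tanh h$ otherwise. Put
$$U_{il}=\sqrt v\,\cosh h\,(B_{il}-EB_{il}).$$
These slopes have mean zero and covariance $v\mathbf I$, so the resulting law is in $\mathcal P$. For every $l\in J$, whether or not $l=j$,
$$\beta_l+U_{il}=\sqrt v\,(B_{il}\cosh h+\sinh h).$$
On $\mathcal G$ the data are therefore a function of $(\mathbf X,\mathbf g,B)$ that does not depend on $j$. Up to the error $P(\mathcal G^c)$, any selector is thus a rule based on $(\mathbf X,\mathbf g,B)$.

Let $P_j$ be the law of this triple under hypothesis $j$, and $P_0$ its law when all signs have mean $-\tanh h$. Then $\log(dP_j/dP_0)=2h\sum_iB_{ij}$. Under $P_j$ its mean is
$$NK(\Delta/\theta)\le\frac{NK(\Delta)}{\theta^2}\le\frac{\log(p\wedge T)}{1+\eta/2}.$$
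Its variance $4Nh^2/\cosh^2h$ is at most twice its mean. Since $\log n\sim\log(p\wedge T)$, Lemma 3 shows that the average probability of correct selection tends to zero.

It remains to check the fourth moment. We have $U_{il}^2\le4v+b^2$ and $nv\to0$. Each coordinate of $\mathbf X_{iJ}\mathbf U_i$ therefore has fourth moment
$$3E\|\mathbf U_i\|^4\le3\big((nv)^2+nv(4v+b^2)\big)\to0.$$
The remaining part of $\epsilon_{it}$ is conditionally Gaussian with variance at most $\sigma^2$. Minkowski's inequality gives $E\epsilon_{it}^4\le(3+o(1))\sigma^4$. □

*Proof of Corollary 1.* We show that $N^*(\Delta)/N\to1/c$ in both cases, so that Theorem 3 applies.

In (i) the first term of $N^*(\Delta)$ equals $N/c$. Along subsequences with $\Delta\to0$, the second term is at most $1+o(1)$ times the first, by (2.4). Along subsequences with $\Delta$ bounded away from zero, it is $o(N)$.

In (ii) put $y=\log(p\wedge T)/N\to\infty$. Then $\Delta^2=e^{cy}$, and $K(\Delta)\sim cy$ by (2.4). The second term is asymptotic to $N/c$, and the first is $O(Nye^{-cy})=o(N)$. □
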